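# Sharp Smoothing Schedules for Accelerated Primal-Dual Mirror Dynamics on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how slowly the smoothing parameter $\mu(t)$ may vanish in the smoothing accelerated primal-dual mirror dynamics (SAPDMD) of Zhao, Liao, He and Li, who require $\mu(t)\le\mu_0t^{-2\alpha}$ with $\alpha\ge2$. We consider nonincreasing schedules, a compact convex set $\mathcal X$, a continuous strongly convex mirror function and Slater's condition. The worst case is taken over convex Lipschitz objectives and all admissible smoothing functions.

Without affine constraints, the answer depends on the shape of $\mathcal X$. If $\mathcal X$ is not a polytope, the rate $O(t^{-2})$ is guaranteed exactly when $\int^\infty t\mu(t)\,dt<\infty$. When this integral diverges, a single instance has error of order $t^{-2}\int^t\tau\mu(\tau)\,d\tau$ at arbitrarily large times, for every mirror function and every initial state. If $\mathcal X$ is a polytope and $\alpha>2$, the rate is guaranteed exactly when $\mu(t)=O(t^{-2})$.

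Any nonzero affine constraint removes this advantage. If $t^2\mu(t)$ is nonincreasing and the integral diverges, the worst-case constraint violation has order $t^{-2}(\int^t\tau\mu(\tau)\,d\tau)^{1/2}$. The critical schedule $\mu_0/t^2$ guarantees the rate $O(t^{-2})$ if and only if $\mathcal X$ is a polytope, $\alpha>2$ and there is no affine constraint. For jointly convex smoothing functions, it guarantees this rate on every such $\mathcal X$, provided that $\alpha=2$ or there is no affine constraint.

**Keywords:** accelerated mirror dynamics, smoothing approximation, constrained optimization, lower bounds, polytopes

## 1. Introduction

### 1.1 Problem statement

Let $f$ be convex and possibly nonsmooth, and let $\mathcal X\subset\mathbb R^n$ be convex and compact. For the problem

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathcal X, \tag{1}$$

Zhao et al. (2022) introduced the system

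$$\begin{cases}
\dot x=\frac{\alpha}{t}\big(\nabla\psi^*(u)-x\big),\\
\dot u=-\frac t\alpha\big(\nabla_x\hat f(x,\mu(t))+\beta A^T(Ax-b)+A^Tv\big),\\
\dot\lambda=\frac\alpha t(v-\lambda),\qquad \dot v=\frac t\alpha\big(A\nabla\psi^*(u)-b\big),
\end{cases}\tag{SAPDMD}$$

with $\alpha\ge2$, $\beta\ge0$, $t\ge t_0>0$ and $x(t_0)=\nabla\psi^*(u(t_0))$. Here $\psi$ is a mirror function, and $\hat f(\cdot,\mu)$ is a smooth approximation of $f$ with error $O(\mu)$. They obtain an $O(t^{-2})$ primal-dual gap for $\mu(t)\le\mu_0t^{-2\alpha}$.

The gradient of $\hat f(\cdot,\mu)$ may have a Lipschitz constant of order $1/\mu$, so a rapidly vanishing parameter makes the system stiff. The natural choice is $\mu(t)=\mu_0/t^2$, which matches the approximation error to the target rate. We ask how far the condition on $\mu$ can be relaxed, and whether this choice can be reached.

### 1.2 Historical presentation

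Su et al. (2016) described Nesterov's method by a differential equation with vanishing damping, and Krichene et al. (2015) gave its mirror version. For smooth problems with affine constraints, Boţ and Nguyen (2021) proved $O(t^{-2})$ bounds on the objective error and the constraint violation. He et al. (2026) obtained $o(t^{-2})$ bounds for noncritical parameters.

For nonsmooth problems without constraints, Qu and Bian (2021) combined inertial dynamics with smoothing and showed that

$$\int^{\infty}t\mu(t)\,dt<\infty \tag{2}$$

is sufficient for the accelerated rate. Toyoda et al. (2024) bounded the accumulated smoothing error by an integral of the same kind for a general family of accelerated systems. Their argument carries over to SAPDMD (Theorem 5), so the sufficiency of (2) is essentially known.

These results leave open whether (2) is necessary, and discrete time gives evidence in both directions. Devolder et al. (2014) showed that accelerated methods accumulate the errors of an inexact oracle. Such errors may change arbitrarily between queries, whereas a smoothing function is convex in $x$ and Lipschitz in $\mu$. On the other hand, Tran-Dinh (2017) removed the logarithm from the variable smoothing bound of Boţ and Hendrich (2015), using Nesterov's smoothing with a suitable parameter rule. A logarithmic loss for mirror descent was proved by De Marchi et al. (2026), but it comes from a mirror function that is infinite at the solution. Our mirror functions are bounded.

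To our knowledge, neither a lower bound matching (2) nor a dependence on the geometry of $\mathcal X$ was known. Under the assumptions of Section 2, we prove the following.

- **Sets other than polytopes.** Let $A=0$. If (2) fails, the accumulated error bound is attained at every point near which $\mathcal X$ is not a cone. One instance works for all mirror functions and initial states (Theorem 8).
- **Polytopes.** If $A=0$, $\alpha>2$ and $\mathcal X$ is a cone near each minimizer, the errors do not accumulate: the integral is replaced by $\sup_{\tau\le t}\tau^2\mu(\tau)$ (Theorem 6). This fails for $\alpha=2$ (Theorem 10).
- **Affine constraints.** If $A\ne0$, $t^2\mu(t)$ is nonincreasing and (2) fails, the constraint violation can lose the square root of the integral, on every $\mathcal X$. It cannot lose more (Theorems 5 and 9).
- **Jointly convex smoothing.** If $\hat f$ is convex in $(x,\mu)$, and $\alpha=2$ or $A=0$, then $\mu_0/t^2$ gives the rate $O(t^{-2})$ (Theorem 7).

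The smoothing functions in our lower bounds are built for the purpose. We do not claim a logarithmic loss for the Huber function or the Moreau envelope.

Section 2 fixes the setting. Sections 3 and 4 contain the upper and lower bounds. Section 5 combines them and treats the distributed consensus problem, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Assumptions and mirror functions

The following assumption holds throughout.

**Assumption 1.**

1. $\mathcal X\subset\mathbb R^n$ is convex and compact, and $f$ is convex and Lipschitz on $\mathcal X$.
2. $\psi$ is continuous and strongly convex on $\mathcal X$.
3. (Slater's condition) Some interior point of $\mathcal X$ satisfies $Ax=b$.

A set such as the simplex is treated inside its affine hull. The case $A=0$, $b=0$ means that there is no affine constraint. By Slater's condition, problem (1) has a saddle point $(x^*,\lambda^*)$. We write $f^*=f(x^*)$.

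The conjugate $\psi^*(u)=\max_{x\in\mathcal X}\{\langle u,x\rangle-\psi(x)\}$ has a Lipschitz gradient, and $z=\nabla\psi^*(u)$ is the maximizer. Put

$$\Omega=\max_{\mathcal X}\psi-\min_{\mathcal X}\psi,\qquad D(u,y)=\psi^*(u)+\psi(y)-\langle u,y\rangle\ge0\quad(y\in\mathcal X).$$

The definitions give

$$\langle u,z\rangle\ge\langle u,y\rangle-\Omega\quad(y\in\mathcal X),\qquad \|u\|\le C\big(1+D(u,0)\big)\quad\text{if }0\in\operatorname{int}\mathcal X. \tag{3}$$

### 2.2 Smoothing approximation

We use the smoothing functions of Zhao et al. (2022), who follow Chen (2012).

**Definition 1.** A *smoothing function* of $f$ is a $C^1$ function $\hat f$ on $\mathcal X\times(0,\bar\mu]$ such that, for some constants $\kappa$ and $\ell$:

1. $\hat f(\cdot,\mu)$ is convex and tends to $f$ as $\mu\to0$;
2. $|\partial_\mu\hat f|\le\kappa$;
3. $\nabla_x\hat f(\cdot,\mu)$ is $(\ell/\mu)$-Lipschitz.

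It follows that $|\hat f-f|\le\kappa\mu$. Gradient consistency, which is usually listed as a further condition, follows from this bound and convexity.

A *schedule* is a positive nonincreasing $C^1$ function $\mu$ on $(0,\infty)$ that tends to zero. We always take $\bar\mu\ge\mu(t_0)$.

**Definition 2.** Fix $\mathcal X,\psi,A,b,\alpha,\beta$. A schedule is *safe* if

$$|f(x(t))-f^*|+\|Ax(t)-b\|=O(t^{-2})$$

for every $f$, every smoothing function, every $t_0$ and every initial state. The implied constant may depend on all of these.

### 2.3 Conical points

We call $y\in\mathcal X$ *conical* if $2x-y\in\mathcal X$ for all $x\in\mathcal X$ close enough to $y$. Equivalently, $\mathcal X$ coincides near $y$ with a cone with apex $y$. Interior points are conical. The next fact is classical (see Klee, 1959).

**Lemma 3.** *The set $\mathcal X$ is a polytope if and only if all its points are conical.*

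*Proof.* Near $y$, a polytope is described by the inequalities active at $y$, and these define a cone. If $\mathcal X$ is not a polytope, it has infinitely many extreme points, which accumulate at some $y$. Every extreme point $x\ne y$ has $2x-y\notin\mathcal X$, so $y$ is not conical. ∎

### 2.4 Time scale and notation

All proofs use the time $s=t^2/(2\alpha)$. A prime denotes $d/ds$, and we keep the same letter for a function of $t$ and the corresponding function of $s$. Put

$$\gamma=\alpha/2\ge1,\qquad z=\nabla\psi^*(u),\qquad r=Ax-b,\qquad g=\nabla_x\hat f(x,\mu).$$

The variable $\lambda$ does not act on the others, so SAPDMD reduces to

$$x'=\frac\gamma s(z-x),\qquad u'=-g-\beta A^Tr-A^Tv,\qquad v'=Az-b. \tag{4}$$

The first equation makes $x(s)$ a weighted average of $x(s_0)$ and past values of $z$, so $x(s)\in\mathcal X$. The right-hand side is Lipschitz in the state on bounded time intervals. Hence the solution is global and unique.

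The accumulated smoothing error is

$$\Lambda=1+\frac1\alpha\int_{t_0}^t\tau\mu(\tau)\,d\tau=1+\int_{s_0}^s\mu .$$

Thus (2) says that $\Lambda$ is bounded. Since $\mu$ decreases to zero,

$$\Lambda(s)=o(s),\qquad \Lambda(2s)\le3\Lambda(s)\quad(s\ge2s_0). \tag{5}$$

The letter $C$ denotes constants that may change from line to line.

## 3. Convergence rates of SAPDMD for problem (1)

### 3.1 The general case

The primal-dual gap and its smoothed version are

$$\Phi(x)=f(x)-f^*+\langle\lambda^*,Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2,\qquad \hat\Phi=\Phi+\hat f-f+\kappa\mu .$$

They satisfy $0\le\Phi\le\hat\Phi\le\Phi+2\kappa\mu$ and $\partial_\mu\hat\Phi\ge0$. Along a trajectory, put

$$p=\nabla_x\hat\Phi,\qquad N=\hat\Phi+s\mu'\,\partial_\mu\hat\Phi\le\hat\Phi,\qquad U=\frac s\gamma\hat\Phi .$$

Let $\Xi$ solve $\Xi'=\frac\gamma s(\psi(z)-\Xi)$ with $\Xi(s_0)=\psi(x(s_0))$. Jensen's inequality gives $\Xi\ge\psi(x)$. We use the nonnegative functions

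$$V=U+D(u,x^*)+\tfrac12\|v-\lambda^*\|^2,\qquad K=\psi^*(u)+\Xi-\langle u,x\rangle,\qquad H=U+K .$$

Here $V$ is the usual Lyapunov function, and $K$ plays the role of a kinetic energy.

**Lemma 4.** *Along every trajectory,*

$$V'=\frac N\gamma-\langle p,x-x^*\rangle\le-\frac{\gamma-1}{s}U+2\kappa\mu, \tag{6}$$

$$s\|r(s)\|\le s_0\|r(s_0)\|+2\gamma\max_{[s_0,s]}\|v-\lambda^*\|. \tag{7}$$

*If $A=0$, then also*

$$H'=\frac N\gamma-\frac\gamma sK\le\frac{U-\gamma K}{s}. \tag{8}$$

*Proof.* By (4), the derivatives of the three terms of $V$ are

$$\frac N\gamma+\langle p,z-x\rangle,\qquad-\langle p+A^T(v-\lambda^*),z-x^*\rangle,\qquad\langle v-\lambda^*,A(z-x^*)\rangle .$$

Their sum is the identity in (6). The inequality follows because convexity gives $\langle p,x-x^*\rangle\ge\hat\Phi-2\kappa\mu$.

The first and last equations of (4) give $(s^\gamma r)'=\gamma s^{\gamma-1}(v-\lambda^*)'$. Integration by parts yields (7).

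Finally, $\psi(z)-\langle u,z\rangle=-\psi^*(u)$ implies $K'=\langle u',z-x\rangle-\gamma K/s$. If $A=0$, then $u'=-p$, and adding $U'$ proves (8). ∎

**Theorem 5.** *For every schedule,*

$$\Phi(x(t))+|f(x(t))-f^*|=O\Big(\frac{\Lambda(t)}{t^2}\Big),\qquad\|Ax(t)-b\|=O\Big(\frac{\sqrt{\Lambda(t)}}{t^2}\Big).$$

*In particular, every schedule satisfying (2) is safe.*

*Proof.* Integrating (6) gives

$$V(s)\le V(s_0)+2\kappa\Lambda(s). \tag{9}$$

This bounds $\Phi\le\gamma V/s$ and, through (7), the residual $r$. It remains to note that $|f(x)-f^*|\le\Phi+\|\lambda^*\|\|r\|+\frac\beta2\|r\|^2$. ∎

### 3.2 The conical case

Near a conical minimizer, the kinetic energy controls the Bregman term of $V$. Since kinetic energy is dissipated, old errors are forgotten.

**Theorem 6.** *Let $A=0$ and $\alpha>2$, and suppose that every minimizer of $f$ is a conical point of $\mathcal X$. Then, for every schedule,*

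$$f(x(t))-f^*=O\Big(\frac{1+\sup_{t_0\le\tau\le t}\tau^2\mu(\tau)}{t^2}\Big).$$

*Proof.* Let $\mathcal S$ be the set of minimizers and put $W=U+\min_{y\in\mathcal S}D(u,y)$. This function of $s$ is locally Lipschitz. The upper bound in (6) is the same for every choice of $x^*\in\mathcal S$. Integrating it and taking the minimum over $\mathcal S$, we obtain

$$sW'\le-(\gamma-1)U+2\kappa s\mu\quad\text{almost everywhere}.$$

By Theorem 5 and (5), $f(x(s))\to f^*$. By compactness, $x(s)$ eventually stays in every open set containing $\mathcal S$. Hence, for each large $s$, there is $y\in\mathcal S$ with $2x-y\in\mathcal X$. For this $y$,

$$2K=\big[\psi^*(u)-\langle u,2x-y\rangle\big]+\big[\psi^*(u)-\langle u,y\rangle\big]+2\Xi\ge D(u,y)-2\Omega .$$

Therefore $W\le2H+2\Omega$ for all $s$ beyond some $s_1$.

Let $\varepsilon=(\gamma-1)/2>0$ and $Z=W+\varepsilon H$. By (8), for almost every $s\ge s_1$,

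$$sZ'\le-\varepsilon H+2\kappa s\mu\le-\frac{\varepsilon}{2+\varepsilon}(Z-2\Omega)+2\kappa s\mu .$$

It follows that

$$Z(s)\le\max\Big\{Z(s_1),\ 2\Omega+\frac{2\kappa(2+\varepsilon)}{\varepsilon}\sup_{s_1\le\sigma\le s}\sigma\mu(\sigma)\Big\}.$$

Since $f(x)-f^*\le\gamma Z/s$, the theorem follows. ∎

### 3.3 The jointly convex case

Moreau envelopes, log-sum-exp functions and the two explicit smoothing functions in Zhao et al. (2022) are convex in the pair $(x,\mu)$. For $\alpha=2$, the cancellation below is a continuous counterpart of the one used by Tran-Dinh (2017). For $\alpha>2$, we also need $H$.

**Theorem 7.** *Suppose that $\hat f$ is convex in $(x,\mu)$ and $\mu(t)=\mu_0/t^2$. If $\alpha=2$ or $A=0$, then*

$$|f(x(t))-f^*|+\|Ax(t)-b\|=O(t^{-2}).$$

*Proof.* Here $s\mu'=-\mu$, so $N=\hat\Phi-\mu\,\partial_\mu\hat\Phi$. The function $\hat\Phi$ is jointly convex and tends to zero at $(x^*,0)$. Its tangent inequality gives $N\le\langle p,x-x^*\rangle$. By (6),

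$$V'\le-(\gamma-1)N/\gamma .$$

If $\gamma=1$, then $V$ is nonincreasing. If $A=0$, then (8) shows that $V+(\gamma-1)H$ is nonincreasing. In both cases $V$ is bounded, and we conclude as in Theorem 5. ∎

## 4. Lower bounds of SAPDMD for problem (1)

### 4.1 The nonconical case

The first construction uses the effect known in control as integrator windup (Åström and Rundqwist, 1989). The smoothing error presses the trajectory against a part of the boundary that is close to the solution but does not contain it. The variable $u$ integrates this pressure, and the stored value keeps $x$ away from the solution. Near a nonconical point, this can be repeated on infinitely many scales.

**Theorem 8.** *Let $A=0$, $\alpha\ge2$ and $t_0>0$. Let $x^*$ be a nonconical point of $\mathcal X$, and let $\mu$ be a schedule that violates (2). There are a convex Lipschitz function $f$ with unique minimizer $x^*$ and a smoothing function of $f$ such that, for every $\psi$ satisfying Assumption 1 and every initial state,*

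$$\limsup_{t\to\infty}\frac{t^2\,(f(x(t))-f^*)}{\Lambda(t)}>0 .$$

*Proof.* Translate so that $x^*=0$. There are points $y\in\mathcal X$ arbitrarily close to $0$ with $2y\notin\mathcal X$. Separating $2y$ strictly from $\mathcal X$ and rescaling gives a vector $\nu$ with

$$\langle\nu,y\rangle=1,\qquad\langle\nu,x\rangle\le2\quad(x\in\mathcal X). \tag{10}$$

For such a pair $(y_k,\nu_k)$, define a norm by

$$\|x\|_k^2=\langle\nu_k,x\rangle^2+\|x\|^2/\|y_k\|^2,$$

and let $\|\cdot\|_{k*}$ be its dual norm. Then

$$\|y_k\|_k=\sqrt2,\qquad\|\nu_k\|_{k*}\le1,\qquad\|w\|_{k*}\le\|y_k\|\,\|w\|. \tag{11}$$

*Step 1: the objective.* Let

$$h(\sigma)=\int_0^\sigma\min\{1,\max\{\tau,0\}\}\,d\tau,\qquad\delta=10^{-3},\qquad\eta=1/250,$$

and fix $0<\varrho_0<\max_{\mathcal X}\|x\|$. We take

$$f(x)=(\|x\|-\varrho_0)_++\sum_{k\ge1}\big(G_k(x)+R_k(x)\big),$$

$$G_k(x)=a_k\,h(-\langle\nu_k,x\rangle-1),\qquad R_k(x)=d_k\,h(\|x\|_k-\delta).$$

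Each term is convex and nonnegative on $\mathbb R^n$ and vanishes near the origin.

The parameters are chosen together with times $S_k\le T_k$, measured in the variable $s$. Put $T_0=\max\{1,2s_0\}$. At stage $k$, let $\varepsilon_k=2^{-k-1}/T_{k-1}$ and proceed in the following order.

1. Choose $\varrho_k\in(0,\varrho_0]$ such that $G_j=R_j=0$ on the ball $\|x\|\le\varrho_k$ for all $j<k$. Choose $(y_k,\nu_k)$ as in (10), with $\|y_k\|\le\min\{\eta\varrho_k,1/k\}$.
2. Choose $0<a_k<\mu(2T_{k-1})/2$ so small that the supremum norm and the Lipschitz constant of $\nabla G_k$ are at most $\varepsilon_k$. Choose $S_k\ge T_{k-1}$ with $\mu(S_k)\le a_k/2$.
3. Choose $T_k\ge S_k$ and put $L_k=\Lambda(T_k)$ and $d_k=\eta L_k/T_k$. Take $T_k$ so large that $L_k\ge kS_k$ and that the supremum norm and the Lipschitz constant of $\nabla R_k$ are at most $\varepsilon_k$.

The last choice is possible because $\Lambda(s)\to\infty$ and $\Lambda(s)=o(s)$.

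The function $f$ is convex and 2-Lipschitz, and $f(0)=0$. If $f(x)=0$, then $\|x\|\le\delta\|y_k\|$ for all $k$. Thus the origin is the only minimizer.

*Step 2: the smoothing function.* Choose $C^1$ functions $m_k$ of the parameter $\mu$ with $0\le m_k(\mu)\le\mu$ and $|dm_k/d\mu|\le3$, such that

- $m_k(\mu)=\mu$ on $[\mu(2T_k),\,a_k/2]$;
- $m_k=0$ outside $[\mu(2T_k)/2,\,a_k]$.

Their supports are disjoint. Define

$$\hat f(x,\mu)=\mu\,h\Big(\frac{\|x\|-\varrho_0}{\mu}\Big)+\sum_{k\ge1}\Big[\Big(1-\frac{m_k(\mu)}{a_k}\Big)G_k(x)-m_k(\mu)\langle\nu_k,x\rangle+R_k(x)\Big].$$

Since $m_k\le a_k$, this function is convex in $x$. Its gradient is bounded by 2 and has Lipschitz constant at most $1/\mu+1/\varrho_0+1$.

The coefficient of $m_k(\mu)$ is $\sigma-h(\sigma-1)$ with $\sigma=-\langle\nu_k,x\rangle$. By (10), $\sigma\ge-2$ on $\mathcal X$, so this coefficient lies in $[-2,3/2]$. The $\mu$-derivative of the first term lies in $[-1/2,0]$. Hence $\hat f$ is a smoothing function of $f$ with $\kappa=7$.

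*Step 3: the value stored in $u$.* Fix $\psi$ and an initial state, and let $k$ be large. For $s\in[S_k,2T_k]$ we have $m_k(\mu)=\mu$, and the other $m_j$ vanish. Therefore

$$\hat f=F+(1-\mu/a_k)G_k-\mu\langle\nu_k,\cdot\rangle+R .$$

Here $F$ consists of the first term of $\hat f$ and the terms with $j<k$, and $R$ consists of $R_k$ and the terms with $j>k$. Thus

$$g=\nabla F-(\omega+\mu)\nu_k+\nabla R,\qquad\|\nabla R\|_{k*}\le d_k+1/T_k,$$

where $-\omega\nu_k$, with $\omega\ge0$, is the gradient of $(1-\mu/a_k)G_k$.

If a convex function $\phi$ vanishes at a point $y$, then

$$\langle\nabla\phi(x),x\rangle-\phi(x)\ge\langle\nabla\phi(x),y\rangle .$$

Apply this to $F$ on the ball of radius $\varrho_k$, to $(1-\mu/a_k)G_k$ at $-y_k$, and to $R$ at $0$. The linear term contributes nothing, so

$$\langle g,x\rangle-\hat f\ge\varrho_k\|\nabla F\|+\omega .$$

Since $N/\gamma\le\hat\Phi=\hat f+7\mu$, identity (6) gives $V'\le7\mu-\varrho_k\|\nabla F\|-\omega$. By (9) and (5),

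$$\int_{S_k}^{2T_k}\big(\varrho_k\|\nabla F\|+\omega\big)\,ds\le V(s_0)+14\Lambda(2T_k)\le43L_k. \tag{12}$$

For $s\in[T_k,2T_k]$, write $u(s)=J(s)\nu_k+E(s)$, where

$$J(s)=\int_{S_k}^s(\mu+\omega),\qquad E(s)=u(S_k)-\int_{S_k}^s(\nabla F+\nabla R).$$

Both $\|u(S_k)\|$ and $\Lambda(S_k)$ are $O(S_k)=o(L_k)$. Hence (11) and (12) give

$$(1-o(1))L_k\le J\le46L_k,\qquad\|E\|_{k*}\le43\eta L_k+2\eta L_k+o(L_k)\le L_k/5 .$$

Together with (3), this shows that on $[T_k,2T_k]$

$$\|u\|_{k*}\le47L_k,\qquad\langle u,z\rangle\ge\langle u,y_k\rangle-\Omega\ge J-\frac{\sqrt2}{5}L_k-\Omega\ge\frac{L_k}{2}. \tag{13}$$

*Step 4: the trajectory cannot stay near the solution.* Suppose that $\|x(s)\|_k\le2\delta$ throughout $[T_k,2T_k]$. Then $\nabla F=0$ and $\omega=0$ on this interval, so

$$\int_{T_k}^{2T_k}\|g\|_{k*}\,ds\le2L_k+\eta L_k+1\le3L_k .$$

By (13), the function $P=\langle u,x\rangle$ satisfies $|P|\le94\delta L_k\le L_k/10$. By (4),

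$$P'=\frac\gamma s\big(\langle u,z\rangle-P\big)-\langle g,x\rangle .$$

Integrating gives

$$\frac{L_k}5\ge P(2T_k)-P(T_k)\ge\frac{2\ln2}{5}L_k-6\delta L_k>\frac{L_k}4,$$

which is impossible.

Thus $\|x(s)\|_k>2\delta$ for some $s\in[T_k,2T_k]$. At that time,

$$f(x(s))\ge d_kh(\delta)=\frac{\eta\delta^2L_k}{2T_k}\ge\frac{\eta\delta^2}{6}\cdot\frac{\Lambda(s)}s .$$

This happens for every large $k$, which proves the theorem. ∎

### 4.2 The case with an affine constraint

An affine constraint turns the pair $(u,v)$ into an oscillator that is almost undamped, whatever the value of $\alpha$. A smoothing error can drive it at resonance. We first construct a trajectory by feedback, and then show that an admissible smoothing function produces it.

**Theorem 9.** *Let $A\ne0$, $\alpha\ge2$ and $\beta\ge0$. Let $\mu$ be a schedule that violates (2), with $t^2\mu(t)$ nonincreasing. For every large enough $t_0$, there are a smoothing function of $f(x)=\frac12\|Ax-b\|^2$ and an initial state such that*

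$$\limsup_{t\to\infty}\frac{t^2\|Ax(t)-b\|}{\sqrt{\Lambda(t)}}>0 .$$

*Proof.* The vectors $r,y,v$ below lie in the range of $A$. By Slater's condition, $\psi^*(A^Ty)-\langle b,y\rangle$ grows at least linearly on this space. Let $y_0$ be a minimizer and put

$$\Psi(y)=\psi^*(A^T(y_0+y))-\psi^*(A^Ty_0)-\langle b,y\rangle .$$

This function is convex and has a bounded Lipschitz gradient. It satisfies $\Psi(0)=0$, $\nabla\Psi(0)=0$ and

$$0\le\Psi(y)\le\langle y,\nabla\Psi(y)\rangle\le C\|y\|,\qquad\|y\|\le C(1+\Psi(y)). \tag{14}$$

The assumption on the schedule gives $\mu\le C/s$ for $s\ge3$, and $|\mu'|\ge\mu/s$.

*Step 1: a trajectory with growing energy.* Put $B=1+\beta$ and consider

$$r'=\frac\gamma s(\nabla\Psi(y)-r),\qquad y'=-Br-v-e,\qquad v'=\nabla\Psi(y), \tag{15}$$

with the feedback

$$e=-\frac{\mu y}{\mathcal E},\qquad\mathcal E=1+\frac{sB}{2\gamma}\|r\|^2+\Psi(y)+\frac12\|v\|^2 .$$

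Start at $s_0\ge3$ with $r=y=0$ and $\|v\|=2$, so that $\mathcal E(s_0)=3$. In this step, constants are independent of $s_0$. Differentiation gives

$$\mathcal E'=\frac{\mu\langle y,\nabla\Psi(y)\rangle}{\mathcal E}-B\Big(1-\frac1{2\gamma}\Big)\|r\|^2. \tag{16}$$

By (14), $\mathcal E'\le C\mu$. Hence the solution is global and $\mathcal E\le C\Lambda\le C\log s$. The proof of (7) applies to (15), so

$$\|v\|\le C\sqrt\Lambda,\quad\|r\|\le\frac{C\sqrt\Lambda}s,\quad\|y\|\le C\mathcal E,\quad\|e\|\le C\mu,\quad|\mathcal E'|\le\frac Cs. \tag{17}$$

In particular, $\int_{s_0}^\infty\|r\|^2\to0$ as $s_0\to\infty$. For large $s_0$, (16) therefore gives $\mathcal E\ge2$ at all times.

To show that $\mathcal E$ grows, we use the virial argument of classical mechanics. The function $Q=\langle y,v\rangle$ satisfies

$$Q'=\langle y,\nabla\Psi(y)\rangle-\|v\|^2-\langle Br+e,v\rangle. \tag{18}$$

By (14) and (17), for large $s_0$,

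$$3\langle y,\nabla\Psi(y)\rangle-Q'\ge2(\mathcal E-1)-\frac{C\log s}s\ge\frac{\mathcal E}2 .$$

Thus the first term of (16) is at least $\mu/6+\mu Q'/(3\mathcal E)$.

Integrate $\mu Q'/\mathcal E$ by parts. Since $|Q|/\mathcal E\le C\sqrt{\log s}$, its integral over any interval $[s_0,s]$ is bounded in absolute value by

$$C\sup_{\sigma\ge s_0}\mu(\sigma)\sqrt{\log\sigma}+C\int_{s_0}^\infty\big(|\mu'|+\sigma^{-2}\big)\sqrt{\log\sigma}\,d\sigma .$$

This tends to zero as $s_0\to\infty$, because $\mu$ is monotone and $\mu\le C/s$. We can therefore fix $s_0$ so large that

$$\Lambda/6\le\mathcal E\le C\Lambda\qquad(s\ge s_0). \tag{19}$$

*Step 2: the constraint violation.* Suppose that $s\|r\|=o(\sqrt\Lambda)$ as $s\to\infty$. By (15),

$$v'=(sr/\gamma)'+(1-1/\gamma)r .$$

Hence $v$ varies by $o(\sqrt{\Lambda(s)})$ on $[s,2s]$. Integrating the equation for $y$ gives

$$y(2s)-y(s)=-s\,v(s)+o\big(s\sqrt{\Lambda(s)}\big).$$

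Since $\|y\|=O(\log s)$, it follows that $\|v\|=o(\sqrt\Lambda)$.

Now (19) and $\Lambda\to\infty$ imply $\Psi(y)\ge\Lambda/7$ for large $s$. By (14) and (18), $Q'\ge\Lambda/8$ for large $s$, so $Q$ grows at least linearly. This contradicts $|Q|\le C(\log s)^{3/2}$. Therefore $\limsup s\|r\|/\sqrt\Lambda>0$.

*Step 3: the smoothing function.* Let $\chi$ be a smooth function that equals 1 on the unit ball and vanishes outside the ball of radius 2. For a large constant $M$, put $\rho(s)=M\sqrt{\Lambda(s)}/s$. Since $\mu'<0$, we may define $\hat f$ by

$$\hat f(x,\mu(s))=\frac12\|Ax-b\|^2+\langle e(s),Ax-b\rangle\,\chi\Big(\frac{Ax-b}{\rho(s)}\Big),$$

where $e(s)$ is now the fixed function obtained in Step 1.

The last term tends to zero uniformly. Its Hessian with respect to $Ax-b$ has norm at most $C\|e\|/\rho\le C/M$. For large $M$, the function $\hat f$ is therefore convex in $x$, with a uniformly Lipschitz gradient.

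By (15), (17) and (19),

$$\|y'\|\le C\sqrt\Lambda,\qquad\|e'\|\le C\Big(|\mu'|+\frac{\mu}{\sqrt\Lambda}+\frac\mu s\Big),\qquad|\rho'|\le\frac{C\rho}s .$$

Since $\rho$ is bounded and $\mu/s\le|\mu'|$, for each fixed $x$ we get

$$\Big|\frac{\partial}{\partial s}\hat f(x,\mu(s))\Big|\le C\big(\|e'\|\rho+\|e\||\rho'|\big)\le C|\mu'| .$$

Thus $|\partial_\mu\hat f|\le C$, and $\hat f$ is a smoothing function.

Finally, put $u=A^T(y_0+y)$, and let $x$ solve the first equation of (4) with $x(s_0)=\nabla\psi^*(u(s_0))$. Then $Az-b=\nabla\Psi(y)$ and $Ax-b=r$. For large $M$, (17) gives $\|r\|<\rho$, so $g=A^T(r+e)$ along this curve. Hence $(x,u,v)$ solves (4), and Step 2 completes the proof. ∎

The objective in Theorem 9 is smooth, so the loss comes from the approximation error alone. For a nonsmooth example, add $(\|Ax-b\|-\varrho_0)_+$ with small $\varrho_0>0$, smoothed as in Theorem 8. For large $t_0$, the trajectory never meets this term.

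### 4.3 Critical damping and slower schedules

The next result shows that the conditions $\alpha>2$ and $\mu(t)=O(t^{-2})$, under which Theorem 6 gives the rate $O(t^{-2})$, cannot be dropped.

**Theorem 10.** *Let $A=0$, $x^*\in\operatorname{int}\mathcal X$ and $f(x)=\|x-x^*\|$.*

*(I): If $\alpha\ge2$ and $\limsup_{t\to\infty}t^2\mu(t)=\infty$, there is a jointly convex smoothing function for which $t^2f(x(t))$ is unbounded along every trajectory.*

*(II): If $\alpha=2$ and $\mu(t)=\mu_0/t^2$, then for every large enough $t_0$ there are a smoothing function and an initial state with*

$$\limsup_{t\to\infty}\frac{t^2f(x(t))}{\log t}>0 .$$

*Proof.* Translate so that $x^*=0$.

*(I):* For a unit vector $\nu$, take $\hat f(x,\mu)=(\|x-\mu\nu\|^2+\mu^2)^{1/2}$. Choose $T_k\to\infty$ with $T_k\mu(T_k)\to\infty$, and suppose that $s\|x(s)\|$ is bounded.

On $[T_k/2,T_k]$ we then have $\|x\|=o(\mu)$, so $u'=-g=\nu/\sqrt2+o(1)$. Thus $u$ moves by at least $T_k/3$ on this interval, for large $k$. However, (3), (9) and (5) give $\|u(s)\|=o(s)$. This is a contradiction.

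*(II):* Here $\gamma=1$ and $\mu=c/s$ with $c=\mu_0/4$. We take

$$\hat f(x,\mu)=\big(\|x-a(\mu)\|^2+\mu^2\big)^{1/2},$$

and determine the shift by the feedback $a(\mu(s))=u(s)/s^2$. With $w=sx$, system (4) becomes

$$w'=z,\qquad u'=-g,\qquad g=\frac{w-u/s}{Y},\qquad Y=\big(\|w-u/s\|^2+c^2\big)^{1/2}.$$

Its solutions are global because $z$ and $g$ are bounded. The energy $\mathcal E=Y+D(u,0)$ satisfies

$$\mathcal E'=\frac{\|g\|^2}s+\frac{\langle g,u\rangle}{s^2}. \tag{20}$$

By (3) and Gronwall's inequality,

$$\mathcal E+\|u\|=O(\log s),\qquad1+\mathcal E(s)\ge e^{-C/s_0}\big(1+\mathcal E(s_0)\big).$$

Fix an initial value $u_0$ with $\nabla\psi^*(u_0)\ne0$. Then $\mathcal E(s_0)\to\infty$ as $s_0\to\infty$. For large $s_0$, we thus have $\mathcal E\ge2(c+\Omega+1)$ at all times.

The shift tends to zero, and $\|da/d\mu\|=\|g+2u/s\|/c$ is bounded. Hence $\hat f$ is a smoothing function.

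Put $Q=\langle u,w\rangle$, so that $Q=O(\log^2s)$. We have

$$\langle u,z\rangle\ge\mathcal E-Y-\Omega,\qquad Y\le\|g\|Y+c,\qquad\langle g,w\rangle\le\|g\|Y+o(1).$$

For large $s$, it follows that

$$Q'=\langle u,z\rangle-\langle g,w\rangle\ge\mathcal E/2-2\|g\|Y .$$

By (20), $\mathcal E$ stays between $\mathcal E(s)/2$ and $2\mathcal E(s)$ on $[s,2s]$, for large $s$. The mean of $Q'$ over this interval tends to zero. Hence the mean of $\|g\|Y$ is at least $\mathcal E(s)/9$.

Since $Y\le2\mathcal E(s)$, the mean of $\|g\|$ is at least $1/18$. Then (20) and the Cauchy–Schwarz inequality give $\mathcal E(2s)-\mathcal E(s)\ge1/648-o(1)$. Thus $\mathcal E(s)$ is at least a positive multiple of $\log s$.

Since $\|g\|\le1$, we also have $Y\ge\mathcal E(s)/9$ at some point of $[s,2s]$. At that point, $\|w\|\ge\mathcal E(s)/9-c-o(1)$. As $\|w\|=sf(x)$ along the trajectory, this proves (II). ∎

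## 5. Safe schedules for centralized and distributed problems

### 5.1 SAPDMD for problem (1)

**Theorem 11.** *Under Assumption 1, the following statements hold.*

*(I): If $A=0$ and $\mathcal X$ is not a polytope, a schedule is safe if and only if it satisfies (2).*

*(II): If $A=0$, $\mathcal X$ is a polytope and $\alpha>2$, a schedule is safe if and only if $\mu(t)=O(t^{-2})$.*

*(III): If $A\ne0$, a schedule with $t^2\mu(t)$ nonincreasing is safe if and only if it satisfies (2).*

*(IV): The schedule $\mu_0/t^2$ is safe if and only if $A=0$, $\alpha>2$ and $\mathcal X$ is a polytope.*

*Proof.* Statement (I) follows from Lemma 3 and Theorems 5 and 8. Statement (II) follows from Lemma 3 and Theorems 6 and 10(I). Statement (III) follows from Theorems 5 and 9. Statement (IV) follows from (I)–(III) and Theorem 10(II). ∎

**Example 1.** Let $\alpha>2$ and $n\ge2$. The table gives upper bounds that hold for all instances. Each entry containing a logarithm is attained, up to a constant, by a fixed instance at arbitrarily large times.

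| Setting | Quantity | $\mu=t^{-2}$ | $\mu=t^{-2}/\log(2+t)$ |
|---|---|---|---|
| Box or simplex, $A=0$ | objective error | $t^{-2}$ | $t^{-2}$ |
| Euclidean ball, $A=0$ | objective error | $t^{-2}\log t$ | $t^{-2}\log\log t$ |
| Any $\mathcal X$, $A\ne0$ | constraint violation | $t^{-2}\sqrt{\log t}$ | $t^{-2}\sqrt{\log\log t}$ |

In the last column, the approximation error is $o(t^{-2})$. Even so, the accelerated rate can be lost on a ball or under an affine constraint.

### 5.2 SADPDMD for the distributed constrained consensus problem

In this problem, agents on a connected undirected graph minimize $\sum_if_i(x_i)$ subject to $x_i\in\mathcal X_i$ and $Lx=0$, where $L$ is the block Laplacian. The system SADPDMD of Zhao et al. (2022) is SAPDMD with $A=L$ and $b=0$, and with the penalty force $\beta Lx$ in place of $\beta L^2x$.

**Corollary 12.** *Fix the graph, $\alpha\ge2$, $\beta\ge0$ and a schedule. The objective error and $\|Lx(t)\|$ along SADPDMD are $O(t^{-2})$ for all instances satisfying Assumption 1 if and only if (2) holds.*

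*Proof.* Use the penalty $\frac\beta2x^TLx$ in $\Phi$. The proofs of (6), (7) and (9) are unchanged, which gives sufficiency.

If (2) fails, give every agent the instance of Theorem 8 on a disc, with the same mirror function and initial state. By uniqueness, the agents remain identical and all terms containing $L$ vanish. Each agent then follows (4) with $A=0$, and Theorem 8 applies. ∎

## 6. Conclusion

For nonincreasing schedules, the requirement $\mu(t)\le\mu_0t^{-2\alpha}$ can be relaxed to $\int^\infty t\mu(t)\,dt<\infty$, and in the worst case no further. On compact sets, three separate effects make the schedule $\mu_0/t^2$ unsafe: windup at a nonconical solution, resonance with an affine constraint, and critical damping. When all three are absent, this schedule keeps the accelerated rate.

Joint convexity of the smoothing function removes the loss when $A=0$ or $\alpha=2$. We have not determined whether it does so when $A\ne0$ and $\alpha>2$.
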